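# Separate versus simultaneous missingness of covariates in logistic regression: a large-sample comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Two sets of discrete covariates in a logistic regression may be missing at random (MAR) separately or simultaneously. We ask which is worse when the missing rate of each set is held fixed. Consider the log odds ratios of one set, fully adjusted for the other covariates. We prove that a move from simultaneous towards separate missingness never reduces their asymptotic variance. This holds for maximum likelihood and for the first multiple imputation (MI) estimator studied by Tran et al. (2023), at every covariate distribution, coefficient vector and choice of selection probabilities. For a factor with at least three levels, the property holds if and only if the link is the logit and the adjustment is full. Contrasts involving both sets can benefit from separation, but for two factors missing completely at random the likelihood confidence ellipsoid of the slopes never shrinks in volume. For the first MI estimator we find the exact effect of separation in any model. For the second, we show that separation can destroy consistency.

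## 1 Introduction

Missing data are usually described by a mechanism, such as missing completely at random (MCAR) or MAR (Rubin, 1976), and by the missing rate of each variable. When two variables are incomplete, these rates do not say whether the gaps fall on the same subjects. Simultaneous missingness leaves more complete records. Separate missingness leaves fewer empty records and lets each variable help to predict the other. Either advantage can prevail, and an investigator who plans the measurements can choose between them at the same measurement cost.

Most work on missing covariates treats the selection probabilities as given. Robins et al. (1994) characterized efficient estimation, and Wang and Paik (2006) compared weighting, imputation and conditional likelihood. Lee et al. (2023) proposed two estimators, MI1 and MI2, for logistic regression with two sets of covariates missing separately or simultaneously. Tran et al. (2023) studied their large-sample behaviour. Berrett (2024) obtained efficiency bounds for mean functionals under general patterns, in explicit form when the variables are independent or the patterns are monotone. Xu et al. (2025) studied the efficiency gap of tractable approximations to the optimal estimator. Bolouri (2026) computed the loss from discarding partial records under monotone missingness.

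Different patterns have been compared in the design literature. Srivastava and McDonald (1971) and Hocking and Smith (1972) considered cost-optimal incomplete samples in multivariate linear and normal models. Chipperfield et al. (2018) studied split questionnaires for generalized linear models with binary variables. The closest work is that of Rhemtulla et al. (2016). They evaluated normal-theory efficiencies over a range of correlations. They found that regression coefficients of observed variables were estimated less precisely under planned missingness than from a smaller complete sample with the same number of measurements. We are not aware of a theorem that orders such designs for arbitrary covariate distributions, unequal missing rates and outcome-dependent missingness.

This paper proves such a theorem and determines the binary regression models in which it holds. Section 2 introduces the model and reviews the estimators. Section 3 presents the results, Section 4 gives exact numerical comparisons and an example, and Section 5 concludes. The proofs are in the Appendix.

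## 2 Model and Methods

### 2.1 Logistic Regression Model with Two Incomplete Sets of Covariates

Let $Y$ be a binary outcome, and let $V$ collect the always observed covariates and surrogates. Call the two incomplete vectors the exposure $X_1$ and the confounder $X_2$, and put $X=(X_1,X_2)$. The model is

$$P(Y=1\mid X,V)=H(\beta_1^TX_1+\gamma^TU)=H(\theta^T\mathcal X),\qquad H(u)=(1+e^{-u})^{-1}. \tag{1}$$

Here $U$ is a known vector function of $(X_2,V)$ whose span contains the constants, and $\mathcal X=(X_1^T,U^T)^T$. Tran et al. (2023) take $U=(1,X_2^T,Z^T)^T$, with $Z$ a subvector of $V$.

The model is **fully adjusted** if the components of $U$ span all functions of $(X_2,V)$. This is the common odds ratio model of stratified analysis. An **exposure contrast** is a linear combination $c^T\theta$ that involves only $\beta_1$.

Let $\delta_1,\dots,\delta_4$ indicate that both vectors are observed, that only $X_1$ is missing, that only $X_2$ is missing, and that both are missing. We observe $n$ independent and identically distributed records and assume

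$$P(\delta_j=1\mid Y,X,V)=\pi_j(Y,V),\qquad j=1,\dots,4.$$

A value of $(Y,V)$ is called a stratum. The observation rates of $X_1$ and $X_2$ are $q_1=\pi_1+\pi_3$ and $q_2=\pi_1+\pi_2$.

For a function $t=t(Y,V)$ with $0\le t\le\pi_4$ and $t<\pi_1$, define the **separation**

$$\pi^t=(\pi_1-t,\ \pi_2+t,\ \pi_3+t,\ \pi_4-t). \tag{2}$$

It leaves $q_1$ and $q_2$ unchanged. Every mechanism with these rates and a positive complete-case probability is a separation of the **nested** mechanism, which has $\pi_1=\min(q_1,q_2)$. When $q_1=q_2$, nested missingness is purely simultaneous.

### 2.2 Review of Likelihood and Weighting Methods

The maximum likelihood (ML) estimator maximizes the observed-data likelihood over $\theta$ and the unrestricted distribution of $(X,V)$. Its asymptotic variance is the efficiency bound.

The semiparametric inverse probability weighting (SIPW) estimator weights each complete record by the inverse of the complete fraction in its stratum. It discards $X$ in partial records, so it cannot benefit from separation.

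### 2.3 Review of MI Estimation Methods

MI1 draws the missing part of a record from the complete records that agree with it on everything observed.

MI2 does the same when both vectors are missing. When only $X_k$ is missing, MI2 draws it from all records in the same stratum with $X_k$ observed, without matching on the other vector.

Both methods average the complete-data score over $M$ imputations and solve the resulting equation. As in Tran et al. (2023), we let $M,n\to\infty$.

## 3 Asymptotic Results

The following conditions are assumed throughout.

**(C1)** $(X_1,X_2,V)$ takes every value in a finite product set with positive probability, $X_2$ takes at least two values, and the components of $\mathcal X$ are linearly independent.

**(C2)** $\pi_1>0$ in every stratum.

Give the functions of $(Y,X,V)$ the inner product $\langle f,h\rangle=E(fh)$. Define the orthogonal projections

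$$P_0=E(\cdot\mid Y,V),\qquad P_k=E(\cdot\mid Y,X_k,V),\quad k=1,2,$$

and let $\mathcal H_k$ be the range of $P_k$. Put

$$A=\pi_1I+\pi_2P_2+\pi_3P_1+\pi_4P_0,\qquad D=I-P_1-P_2+P_0.$$

Here $A$ is the usual information operator (Robins et al., 1994). Separation replaces $A$ by $A-tD$. If $X_1$ and $X_2$ are independent within strata, then $D$ is a projection, so separation cannot add information. In general $D$ is indefinite.

Let $S=\mathcal X\{Y-H(\theta^T\mathcal X)\}$ and $G=E(SS^T)$. Let $T$ be the space spanned by the components of $S$ and all functions of $(X,V)$. For a contrast $c^T\theta$, write

$$\psi=c^TG^{-1}S,\qquad \tilde\psi=\psi-P_0\psi,\qquad a=P_1\tilde\psi,\qquad b=P_2\tilde\psi.$$

The first lemma records known variance formulas. Part (ii) restates Theorem 1 of Tran et al. (2023), allowing $\pi_2,\pi_3,\pi_4$ to vanish.

**Lemma 1.** *The ML and MI1 estimators of $c^T\theta$ are root-$n$ asymptotically normal, with the following variances.*

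*(i) For ML,*

$$\sigma^2_{ML}(\pi)=\max_{h\in T}\{2\langle\psi,h\rangle-\langle h,Ah\rangle\}. \tag{3}$$

*The maximizer $g\in T$ is determined by $\langle Ag,h\rangle=\langle\psi,h\rangle$ for all $h\in T$.*

*(ii) For MI1,*

$$\sigma^2_{MI}(\pi)=E\left[(P_0\psi)^2+\frac{(\tilde\psi-\pi_3a-\pi_2b)^2}{\pi_1}+\pi_3a^2+\pi_2b^2\right]. \tag{4}$$

The second lemma is a form of the prospective–retrospective symmetry of odds ratios (Prentice and Pyke, 1979).

**Lemma 2.** *For an exposure contrast in a fully adjusted model, $\mathcal H_2\subset T$ and $P_2\psi=0$. Consequently $b=0$, $P_2Ag=0$ and $P_0g=0$.*

**Theorem 1.** *For an exposure contrast in a fully adjusted model, and for every $\pi$ and $t$,*

$$\sigma^2_{ML}(\pi)\ \le\ \sigma^2_{ML}(\pi^t)\ \le\ \sigma^2_{ML}(\pi)\,\max_{y,v}\frac{\pi_1}{\pi_1-t}. \tag{5}$$

*In particular, the nested mechanism is optimal among those with given $q_1,q_2$. Both bounds are sharp for every constant $\pi$ and $t$.*

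*For any contrast in any model (1), the upper bound still holds, and*

$$\sigma^2_{ML}(\pi^t)\ \ge\ \sigma^2_{ML}(\pi)-E(te^2/q_2^2),\qquad e=(P_2-P_0)Ag. \tag{6}$$

The proof of (5) uses only (3), the relations $\mathcal H_2\subset T$ and $P_2\psi=0$, and a positive lower bound on $\pi_1$. It therefore applies, on arbitrary sample spaces, to the information bound for any regression of one incomplete vector on all the other variables, provided their distribution is unrestricted. One example is an outcome and a covariate missing separately or simultaneously.

**Theorem 2.** *(i) For any contrast in any model (1),*

$$\sigma^2_{MI}(\pi^t)-\sigma^2_{MI}(\pi)=E\left[t\left\{\frac{(\tilde\psi-q_1a-q_2b)^2}{\pi_1(\pi_1-t)}-2ab\right\}\right]. \tag{7}$$

*(ii) For an exposure contrast in a fully adjusted model, (7) is nonnegative. It is positive unless $t\psi=0$ identically.*

*(iii) Let $\pi=(q,0,0,1-q)$ with constant $q\in(0,1)$. For any contrast, (7) is nonnegative for all constant $t$ if and only if*

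$$q(2-q)\,E(a^2+b^2)\le E\tilde\psi^2. \tag{8}$$

*Condition (8) holds for all models, covariate distributions, coefficients and contrasts if and only if the missing rate $1-q$ is at least $1/\sqrt2$.*

We next show that neither the logit link nor full adjustment can be dropped. Replace $H$ in (1) by a twice continuously differentiable $F:\mathbb R\to(0,1)$ with $F'>0$. The score becomes

$$S=\mathcal X\,\omega(\theta^T\mathcal X)\{Y-F(\theta^T\mathcal X)\},\qquad \omega=\frac{F'}{F(1-F)}.$$

Lemma 1 and identity (7) remain valid for the consistent roots of the estimating equations.

**Theorem 3.** *Let $X_1$ be the dummy vector of a factor with at least three levels. Fix $F$, the range of $(X_2,V)$ and the function $U$. The following statements are equivalent.*

*(a) $\sigma^2_{ML}(\pi^t)\ge\sigma^2_{ML}(\pi)$ for all covariate distributions, all $\theta$, all exposure contrasts, and all $\pi$ and $t$.*

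*(b) The same statement holds for $\sigma^2_{MI}$.*

*(c) The model is fully adjusted, and $F(u)=H(\alpha_0+\alpha_1u)$ for some $\alpha_0$ and some $\alpha_1>0$.*

*If (c) fails, then (a) and (b) fail already under MCAR with $q_1=q_2$.*

Kagan (2001) characterized the logit link by its invariance under case–control sampling. Theorem 3 characterizes it by an inequality between variances.

Even when each set is fully adjusted for the other, separation can help a contrast that involves both (Section 4.1). Such gains never outweigh the losses in volume.

**Theorem 4.** *Let $V$ be absent, let $X_1$ and $X_2$ be the dummy vectors of two factors, and let $U=(1,X_2^T)^T$. Let $\Sigma(\pi)$ be the asymptotic covariance matrix of the ML estimator of all the slopes. For constant $\pi$ and $t$,*

$$\det\Sigma(\pi^t)\ge\det\Sigma(\pi).$$

The optimality of nesting extends to any number of confounders that drop out in order. Write $X_2=(X_{21},\dots,X_{2K})$. For $j=0,\dots,K$, let $w_j$ be the probability that exactly the first $j$ components are observed. Let $p_j\le w_j$ be the probability that this happens and $X_1$ is also observed. These probabilities depend only on the stratum, and $p_K>0$.

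**Theorem 5.** *In a fully adjusted model, fix $w_0,\dots,w_K$ and $q_1=\sum_jp_j$. The ML variance of every exposure contrast is minimized by observing $X_1$ on the records with the most confounders. That is, in each stratum take $p_j=w_j$ for $j>k$ and $p_j=0$ for $j<k$, with $k$ and $p_k$ chosen to give total $q_1$.*

Finally, we consider MI2, which coincides with MI1 under purely simultaneous missingness. Put $s=\pi_2+\pi_3$. Let $P^\times$ be the law that has the same $(Y,X_1,V)$ and $(Y,X_2,V)$ margins as the true law $P$, and makes $X_1$ and $X_2$ independent within strata.

**Theorem 6.** *(i) MI2 converges in probability to the unique maximizer $\theta^*$ of the expected logistic log-likelihood under $Q=(1-s)P+sP^\times$.*

*(ii) Suppose that the model is fully adjusted, $X_1$ is scalar, and $s$ depends only on $V$. Put $\mu=P(Y=1\mid X_2,V)$ and*

$$\Delta_{\rm adj}=E(X_1\mid Y=1,X_2,V)-E(X_1\mid Y=0,X_2,V).$$

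*Define $\Delta_{\rm cr}$ in the same way with $X_2$ omitted. Then $\beta_1^*$ has the sign of*

$$E\big[\mu(1-\mu)\{(1-s)\Delta_{\rm adj}+s\Delta_{\rm cr}\}\big]. \tag{9}$$

*(iii) In the setting of Theorem 4, $P^\times$ satisfies (1) with a coefficient vector $\theta^\times$ whose slopes are the crude log odds ratios. For constant $s>0$, MI2 is consistent if and only if $\theta^\times=\theta$.*

Thus MI2 restores part of the confounding that the model was meant to remove. This is a form of the match bias of hot-deck imputation (Bollinger and Hirsch, 2006). The consistency asserted in Theorem 2 of Tran et al. (2023) therefore needs a further assumption, such as $P=P^\times$. Section 4.2 gives a counterexample to the statement as it stands.

## 4 Numerical studies

### 4.1 Exact variance comparisons

Let $V$ be absent and $\theta=0$. Let $X_1,X_2$ be Bernoulli$(1/2)$ with correlation $r\in[0,1)$, and let $\beta_2$ denote the coefficient of $X_2$.

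The functions $f_k=(2X_k-1)(2Y-1)$ lie in $T$, have unit norm, and satisfy

$$P_0f_k=0,\qquad P_1f_2=rf_1,\qquad P_2f_1=rf_2.$$

The function $\psi$ is proportional to $f_1-rf_2$ for $\beta_1$, and to $f_1\pm f_2$ for $\beta_1\pm\beta_2$.

For constant $\pi$, the span of $f_1,f_2$ is invariant under $A$, so $g=A^{-1}\psi$. On this span, $\det A=q_1q_2-\pi_2\pi_3r^2$ and $\langle f_2,Af_2\rangle=q_2+\pi_3r^2$. Since $f_1-rf_2$ is orthogonal to $f_2$, we obtain for $\beta_1$

$$\frac{\sigma^2_{ML}}{E\psi^2}=\frac{q_2+\pi_3r^2}{q_1q_2-\pi_2\pi_3r^2}. \tag{10}$$

By (4), the corresponding ratio for MI1 is

$$\frac{r^2+(1-r^2)(1-q_1)^2}{\pi_1}+(2-q_1)(1-r^2).$$

For SIPW it is $1/\pi_1$. When $\pi=(q-t,t,t,1-q-t)$, the ML ratio for $\beta_1\pm\beta_2$ is $1/(q\pm tr)$.

**Table 1.** Asymptotic variances and determinant relative to full data, with $r=0.5$ and each covariate missing at rate 35%.

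| $\pi$ | SIPW, $\beta_1$ | MI1, $\beta_1$ | ML, $\beta_1$ | ML, $\beta_1+\beta_2$ | ML, $\beta_1-\beta_2$ | $\det\Sigma$ |
|---|---|---|---|---|---|---|
| (0.65, 0, 0, 0.35) | 1.538 | 1.538 | 1.538 | 1.538 | 1.538 | 2.367 |
| (0.45, 0.20, 0.20, 0.15) | 2.222 | 1.772 | 1.697 | 1.333 | 1.818 | 2.424 |
| (0.30, 0.35, 0.35, 0) | 3.333 | 2.152 | 1.882 | 1.212 | 2.105 | 2.552 |

Separation improves the estimate of the sum. It harms each coefficient, the difference and the determinant.

### 4.2 Example

Let $X_2$ be Bernoulli$(1/2)$. Given $X_2$, let $X_1$ and $Y$ be independent, each equal to $X_2$ with probability $3/4$. Then (1) holds with $\beta_1=0$ and $\beta_2=\log9$.

At $X_2=1$, list the cells $(X_1,Y)$ in the order $(1,1),(0,1),(1,0),(0,0)$. Their probabilities, multiplied by 32, are $(9,3,3,1)$ under $P$ and $(7.5,4.5,1.5,2.5)$ under $P^\times$.

For constant $s$, the law $Q$ is invariant under complementing all three variables. It therefore has the same $X_1$–$Y$ odds ratio at both levels of $X_2$, and so satisfies (1) exactly. Hence

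$$e^{\beta_1^*}=\frac{(6-s)(2+3s)}{3(4-s^2)}.$$

Take MCAR with $\pi=(0.45,0.20,0.20,0.15)$, the pattern frequencies in Study 2 of Tran et al. (2023). The MI2 estimate of the odds ratio converges to $14/9$, although the true value is 1. Under simultaneous missingness at the same rates it converges to 1. Adding an independent covariate $Z$ with coefficient zero changes neither limit.

## 5 Conclusion

For a fully adjusted log odds ratio, simultaneous missingness is at least as good as separate missingness at the same rates. More generally, the variance is monotone in the overlap. Once the rates are fixed, an investigator can therefore choose the optimal overlap without knowing the coefficients or the covariate distribution.

The guarantee fails for other links and for partial adjustment, including models with an additive $Z$. In those models, identity (7) still decides the comparison for MI1, and (6) limits what ML can gain. MI2 should not be used under separate missingness without an additional assumption.

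We have not classified the links when the exposure is binary. Theorem 4 is proved only for ML under MCAR.

## Appendix

Multiplication by a function of $(Y,V)$ commutes with $P_0$, $P_1$ and $P_2$. We may therefore work within one stratum, using the conditional inner product, and average afterwards.

### Proof of Lemma 1

The argument applies to any link $F$ of the kind considered in Theorem 3.

(i) The full data follow a smooth multinomial model, indexed by $\theta$ and the cell probabilities of $(X,V)$. Its scores are the mean-zero elements of $T$. Along a direction with score $h$, the derivative of $c^T\theta$ is $\langle\psi,h\rangle$.

The selection probabilities factor out of the likelihood. The observed-data score is $\delta_1h+\delta_2P_2h+\delta_3P_1h+\delta_4P_0h$, with variance $\langle h,Ah\rangle\ge(\min\pi_1)\|h\|^2$. The information is thus nonsingular, and the inverse-information formula gives (3) with $h$ restricted to mean zero. Allowing constants does not change the maximum, since $A1=1$ and $E\psi=0$. The equation for $g$ is the first-order condition.

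(ii) Let $\widehat Q$ be the empirical law of the $M$ completed data sets. All donor cells are nonempty with probability tending to one. Given the data, $\widehat Q$ differs from its expectation by $O_p\{(nM)^{-1/2}\}=o_p(n^{-1/2})$. We may therefore replace each imputed value of a function $f$ by its donor mean.

Consider a cell of $(Y,X_2,V)$ with $N_1$ complete records and $N_2$ records with $\delta_2=1$. The total imputed value of $f$ in the latter records is

$$N_2P_2f+\frac{N_2}{N_1}\sum_{i\in\text{cell}}\delta_{i1}(f-P_2f)_i.$$

The sum is $O_p(n^{1/2})$, and $N_2/N_1\to\pi_2/\pi_1$ in probability. Replacing the ratio by its limit thus costs $o_p(n^{1/2})$.

Treating the other patterns in the same way shows that $\widehat Qf$ is, up to $o_p(n^{-1/2})$, the sample mean of

$$\frac{\delta_1}{\pi_1}(f-\pi_2P_2f-\pi_3P_1f-\pi_4P_0f)+\delta_2P_2f+\delta_3P_1f+\delta_4P_0f.$$

This expression has mean $Ef$, so $\widehat Q-P=O_p(n^{-1/2})$. The implicit function theorem gives $c^T(\hat\theta-\theta)=\widehat Q\psi+o_p(n^{-1/2})$. For $f=\psi$, the expression equals

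$$P_0\psi+\frac{\delta_1}{\pi_1}(\tilde\psi-\pi_3a-\pi_2b)+\delta_2b+\delta_3a,$$

whose variance is (4). ∎

### Proof of Lemma 2

Any $f\in\mathcal H_2$ has the form $\phi_0(X_2,V)+\phi_1(X_2,V)Y$. Full adjustment gives $\phi_1=\zeta^TU$ for some $\zeta$. With $d=(0^T,\zeta^T)^T$,

$$f=\{\phi_0+\phi_1H(\theta^T\mathcal X)\}+d^TS\in T.$$

The term in braces is a function of $(X,V)$, so it is orthogonal to $\psi$. Hence $\langle\psi,f\rangle=c^Td=0$, which gives $P_2\psi=0$ and $b=0$.

Since $f\in T$, we also have $\langle Ag,f\rangle=\langle\psi,f\rangle=0$. Thus $P_2Ag=0$. Finally, $P_0A=P_0$ gives $P_0g=P_0P_2Ag=0$. ∎

### Proof of Theorem 1

As is usual in optimal design, insert the maximizer $g$ for $\pi$ into formula (3) for $\pi^t$. This gives

$$\sigma^2_{ML}(\pi^t)\ge\sigma^2_{ML}(\pi)+\langle g,tDg\rangle. \tag{11}$$

Work in one stratum. Put $\tilde g=g-P_0g$, $m=q_2+\pi_3$ and $x=\|(I-P_1)\tilde g\|$. Then

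$$e=P_2A\tilde g=q_2P_2\tilde g+\pi_3P_2P_1\tilde g=mP_2\tilde g-\pi_3P_2(I-P_1)\tilde g.$$

It follows that $m\|P_2\tilde g\|\le\|e\|+\pi_3x$. Therefore

$$\langle g,Dg\rangle=x^2-\|P_2\tilde g\|^2\ \ge\ x^2-\frac{(\|e\|+\pi_3x)^2}{m^2}\ \ge\ -\frac{\|e\|^2}{m^2-\pi_3^2}\ \ge\ -\frac{\|e\|^2}{q_2^2}.$$

The second inequality comes from minimizing over $x$, which is possible because $m>\pi_3$. Multiplying by $t$, averaging and using (11) proves (6). Under the hypotheses of Lemma 2 we have $e=0$, which gives the lower bound in (5).

For the upper bound, note that

$$A-tD-\Big(1-\frac t{\pi_1}\Big)A=t(P_1+P_2-P_0)+\frac t{\pi_1}(\pi_2P_2+\pi_3P_1+\pi_4P_0)$$

is positive semidefinite. With $\kappa=\max\{\pi_1/(\pi_1-t)\}$, it follows that $A-tD\succeq A/\kappa$. Then (3) gives $\sigma^2_{ML}(\pi^t)\le\kappa\sigma^2_{ML}(\pi)$.

The ratio (10) equals $1/q_1$ at $r=0$ and tends to $1/\pi_1$ as $r\to1$. So the lower bound is attained and the upper bound is approached. ∎

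### Proof of Theorem 2

(i) Put $\rho=\tilde\psi-q_1a-q_2b$. Then $\tilde\psi-\pi_3a-\pi_2b=\rho+\pi_1(a+b)$, and the integrand in (4) equals

$$\frac{\rho^2}{\pi_1}+2\pi_1ab+\{(P_0\psi)^2+2\rho(a+b)+q_1a^2+q_2b^2\}.$$

Separation changes neither $\rho$ nor the term in braces. Replacing $\pi_1$ by $\pi_1-t$ proves (7).

(ii) By Lemma 2, $b=0$ and $\tilde\psi=\psi$, so (7) is nonnegative. It vanishes only if $\psi=q_1a$ in every stratum with $t>0$. In such a stratum $\pi_4>0$, so $q_1<1$. Applying $P_1$ gives $a=q_1a$, and hence $a=\psi=0$ there.

(iii) For constant $t$, the expectation of the braces in (7) is continuous and nondecreasing in $t$. So (7) is nonnegative for all constant $t$ exactly when $E\rho^2\ge2q^2E(ab)$. Since $E(\tilde\psi a)=Ea^2$ and $E(\tilde\psi b)=Eb^2$,

$$E\rho^2-2q^2E(ab)=E\tilde\psi^2-q(2-q)E(a^2+b^2).$$

This proves criterion (8).

We always have $E(a^2+b^2)\le2E\tilde\psi^2$. For $\beta_1+\beta_2$ in Section 4.1, $E(a^2+b^2)=(1+r)E\tilde\psi^2$, and $r$ may be arbitrarily close to 1. Thus (8) holds universally if and only if $q(2-q)\le1/2$, that is, $(1-q)^2\ge1/2$. ∎

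### Proof of Theorem 3

Under (c), the model is a reparametrization of a fully adjusted logistic model. Theorems 1 and 2 give (a) and (b).

For the converse, take $\pi=(q,0,0,1-q)$ and constant $t$. Differentiating the inverse of the restriction of the form $A-tD$ to $T$ gives

$$\frac{d}{dt}\sigma^2_{ML}(\pi^t)\Big|_{t=0}=\langle g,Dg\rangle. \tag{12}$$

As $q\to1$, we have $A\to I$, and so $g\to\psi$ because $\psi\in T$. Hence (12) tends to $\langle\psi,D\psi\rangle$. By (7), the corresponding derivative for MI1 tends to $E(\tilde\psi^2-a^2-b^2)$, which is the same number.

It is therefore enough to find an exposure contrast with

$$P_1\psi=\psi,\qquad P_2\psi\ne P_0\psi. \tag{13}$$

Indeed, (13) gives $\langle\psi,D\psi\rangle=-\|P_2\psi-P_0\psi\|^2<0$. Both (a) and (b) then fail for $q$ close to 1 and small $t>0$.

Let the exposure be uniform on levels $1,\dots,L$, with indicators $I_j$. Let $\nu_j$ be the law of $(X_2,V)$ at level $j$, chosen so that $E_{\nu_1}U=E_{\nu_2}U$. Choose $\theta$ so that the linear predictor is a constant $\eta_j$ at level $j$. Define

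$$\psi=L\left\{I_1\frac{Y-F(\eta_1)}{F'(\eta_1)}-I_2\frac{Y-F(\eta_2)}{F'(\eta_2)}\right\}.$$

This function lies in the span of $S$. Its inner product with $I_j\omega(\eta_j)\{Y-F(\eta_j)\}$ is $1$ for $j=1$, $-1$ for $j=2$, and $0$ otherwise. Its inner product with the score for $\gamma$ is $E_{\nu_1}U-E_{\nu_2}U=0$. Thus $\psi=c^TG^{-1}S$ for the contrast between levels 1 and 2.

Clearly $P_1\psi=\psi$. Moreover,

$$E(\psi\mid Y=1,X_2=x,V=v)=\frac{\nu_1(x,v)/\omega(\eta_1)-\nu_2(x,v)/\omega(\eta_2)}{L^{-1}\sum_jF(\eta_j)\nu_j(x,v)}. \tag{14}$$

To obtain (13), it remains to make (14) depend on $x$ for some $v$.

*Case 1: the model is not fully adjusted.* There is a nonzero function $z(x,v)$ with $\sum_{x,v}z(x,v)U(x,v)=0$. In particular, $\sum z=0$. Choose a positive law $\nu$ such that $z/\nu$ is not a function of $v$ alone. This is possible because $z\neq0$ and $X_2$ takes at least two values.

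For small $\varepsilon>0$, take $\nu_1=\nu+\varepsilon z$, $\nu_2=\nu-\varepsilon z$, and $\nu_j=\nu$ for $j\ge3$. Set every $\eta_j=0$. Then (14) is a nonzero multiple of $z/\nu$.

*Case 2: $F$ is not of the form in (c).* Since $\omega=(\operatorname{logit}F)'$ is not constant, we can choose $\omega(\eta_1)\ne\omega(\eta_2)$. Choose positive laws $\nu,\nu'$ such that $\nu'/\nu$ is not a function of $v$ alone.

Take $\nu_1=\nu_2=\nu$ and $\nu_j=\nu'$ for $j\ge3$. Then (14) equals $c_0/(c_1+c_2\nu'/\nu)$, with $c_0\ne0$ and $c_1>0$. Also $c_2>0$, because $L\ge3$.

In both cases (13) holds. ∎

### Proof of Theorem 4

Write $\langle f,h\rangle_A=\langle f,Ah\rangle$. Let $g_1,\dots,g_d$ be the maximizers in (3) for the $d$ slopes, so that $\Sigma_{ij}=\langle g_i,g_j\rangle_A$. They are linearly independent, because the corresponding functions $\psi$ are linearly independent elements of $T$.

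Let $\Gamma_k$ be the span of the maximizers belonging to $X_k$. Put $d_k=\dim\Gamma_k$ and $\Gamma=\Gamma_1+\Gamma_2$, so that $d=d_1+d_2$. Each factor is fully adjusted for the other. Applying Lemma 2 to each gives

$$\Gamma_1\perp_A\mathcal H_2,\qquad \Gamma_2\perp_A\mathcal H_1,\qquad P_0\Gamma=\{0\}.$$

As in (12), the derivative of $\Sigma_{ij}(\pi^t)$ at $t=0$ is $\langle g_i,Dg_j\rangle$. If $u_1,\dots,u_d$ is an $A$-orthonormal basis of $\Gamma$, then

$$\frac d{dt}\log\det\Sigma(\pi^t)\Big|_{t=0}=\sum_{j=1}^d\langle u_j,Du_j\rangle. \tag{15}$$

Fix $u$ with $P_0u=0$. For a self-adjoint operator $B$, define

$$J(B)=\langle u-P_1u,B(u-P_1u)\rangle+\langle u-P_2u,B(u-P_2u)\rangle-\langle u,Bu\rangle.$$

Then $J(I)=\langle u,Du\rangle$. Also

$$J(I-P_1)=\|(I-P_1)(u-P_2u)\|^2\ge0,$$

and likewise $J(I-P_2)\ge0$.

On the kernel of $P_0$, we have $A=mI-\pi_3(I-P_1)-\pi_2(I-P_2)$, where $m=1-\pi_4$. Since $J$ is linear in $B$,

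$$m\langle u,Du\rangle\ge J(A)=\|u-P_1u\|_A^2+\|u-P_2u\|_A^2-\|u\|_A^2.$$

Let $\Pi_k$ be the $A$-orthogonal projection onto $\Gamma_k$. Since $\Pi_1P_2u=0$, we have $\|u-P_2u\|_A\ge\|\Pi_1u\|_A$. Similarly, $\|u-P_1u\|_A\ge\|\Pi_2u\|_A$.

Because $\Gamma_k\subset\Gamma$, we have $\sum_j\|\Pi_ku_j\|_A^2=d_k$. Summing over the basis gives

$$m\sum_j\langle u_j,Du_j\rangle\ge d_2+d_1-d=0.$$

So (15) is nonnegative at every constant $\pi$. Integrating along (2) proves the theorem. ∎

### Proof of Theorem 5

Let $C_j$ denote conditional expectation given $(Y,V,X_{21},\dots,X_{2j})$. Let $R_j$ denote conditional expectation given these variables and $X_1$. The proof of Lemma 1(i) gives (3) with

$$A=\sum_j\{p_jR_j+(w_j-p_j)C_j\}.$$

Let $p$ be the stated allocation and $g$ its maximizer. As in Lemma 2, $Ag\perp\mathcal H_2$, so $C_lAg=0$ for every $l$.

Work in one stratum. Taking $l=k$ gives

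$$\Big\{q_1I+\sum_{j\le k}(w_j-p_j)C_j\Big\}C_kg=0.$$

The operator in braces is positive definite, so $C_kg=0$. Hence $C_jg=0$ for $j\le k$, and $Ag=\sum_{j\ge k}p_jR_jg$.

For $l>k$, use $C_l=C_lR_l$ and $C_lR_j=C_lR_{\min(j,l)}$. The equation $C_lAg=0$ becomes

$$q_1C_lg=\sum_{j\ge k}p_jC_l(R_l-R_{\min(j,l)})g.$$

The projections $R_j$ increase with $j$, so the triangle inequality yields

$$\|C_lg\|^2\le\|(R_l-R_k)g\|^2=\|R_lg\|^2-\|R_kg\|^2.$$

Put $\lambda_l=\|R_lg\|^2-\|C_lg\|^2$. We have shown that $\lambda_l\ge\lambda_k$ for $l>k$. For $l<k$, we have $\lambda_l=\|R_lg\|^2\le\lambda_k$.

Let $p'$ be any other allocation, with operator $A'$. Then $p'_l\le p_l$ for $l>k$, $p'_l\ge p_l$ for $l<k$, and the totals agree. Thus

$$\langle g,(A'-A)g\rangle=\sum_l(p'_l-p_l)(\lambda_l-\lambda_k)\le0.$$

Averaging over strata and inserting $g$ into (3) for $A'$ completes the proof. ∎

### Proof of Theorem 6

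(i) Within each stratum, the donor distributions converge to the true conditional distributions of $X_1$, $X_2$ and $X$. Completed records with $\delta_1=1$ or $\delta_4=1$ therefore have limiting law $P$ in that stratum.

In the other two patterns, the imputed vector is drawn independently of the observed one, so the limiting law is $P^\times$. The completed cell frequencies thus converge to $Q$.

Every cell has positive probability under $Q$. By (C1), the expected log-likelihood is strictly concave and tends to $-\infty$ as $\|\theta\|\to\infty$. The concave sample log-likelihoods converge to it locally uniformly in probability, so their maximizers converge to $\theta^*$.

(ii) The laws $P$ and $Q$ have the same $(Y,X_2,V)$ margin. By full adjustment, the fitted probability under the constraint $\beta_1=0$ is $\mu$. The profile log-likelihood of $\beta_1$ is strictly concave, so $\beta_1^*$ has the sign of its derivative at zero. That derivative is $E_Q\{X_1(Y-\mu)\}$.

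For any function $\phi(Y,X_2,V)$,

$$E\{\phi\,(Y-\mu)\mid X_2,V\}=\mu(1-\mu)\{\phi(1,X_2,V)-\phi(0,X_2,V)\}.$$

Applying this to

$$\phi=E_Q(X_1\mid Y,X_2,V)=(1-s)E(X_1\mid Y,X_2,V)+sE(X_1\mid Y,V)$$

gives (9).

(iii) By Bayes' rule,

$$\operatorname{logit}P^\times(Y=1\mid X)=\operatorname{logit}P(Y=1)+\sum_{k=1}^2\log\frac{P(X_k\mid Y=1)}{P(X_k\mid Y=0)}.$$

With dummy coding, this equals $\theta^{\times T}\mathcal X$, and the slopes are the crude log odds ratios.

The expected score under $Q$ at the true $\theta$ is

$$s\,E_{P^\times}\big[\mathcal X\{H(\theta^{\times T}\mathcal X)-H(\theta^T\mathcal X)\}\big].$$

It vanishes if $\theta^\times=\theta$. Otherwise its inner product with $\theta^\times-\theta$ is positive, because $H$ is strictly increasing. Hence $\theta^*=\theta$ if and only if $\theta^\times=\theta$. ∎
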